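# Comparing Clusterings – the variation of information without convex additivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meilă characterized the variation of information (VI) by alignment with the lattice of partitions, convex additivity and a scale axiom. This paper shows that, for invariant metrics, one distance can take the place of the last two. Let $d$ be a metric on the clusterings of a single set of $n=K^2$ points, with $K$ a multiple of 4. Suppose that $d$ is aligned (additive along chains and through meets), is unchanged by permutations of the points, and has diameter $\log n$. We prove that if the rows and the columns of the $K\times K$ grid are at distance $\log n-\varepsilon$, then all values of $d$ are within $O(\varepsilon+1/n)$ of VI. A version holds for every $n\ge16$. The dependence on $\varepsilon$ is optimal, and $1/n$ cannot be replaced by $o(n^{-4})$. For symmetric criteria that are defined on all data sets and depend only on proportions, the characterization is exact and stable. If the triangle inequality, alignment and the grid equations hold up to an error $\delta$, then the criterion is within $33\delta$ of a multiple of VI. This gives a quantitative impossibility result for bounded criteria of this kind.

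*Key words:* Clustering; Comparing partitions; Entropy; Lattice of partitions; Submodularity; Variation of information

## 1 Introduction

Distances between clusterings are used to score algorithms against a reference partition, to summarize collections of partitions, and as loss functions. Many such distances exist, and they often disagree. An axiomatic characterization helps with the choice, because it tells the user which requirements commit them to a given distance.

For the variation of information, such a characterization was given by Meilă [10,11]. Its central requirement is *convex additivity*: the cost of refining a clustering is the average of the costs of refining its clusters, weighted by their sizes. This is a strong assumption. It says that clusters do not interact, it prescribes their weights, and it ties the distance on a data set to the distances on its subsets. A user who simply wants a metric that respects the refinement order need not accept any of this.

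We show that such a user is still led to VI by one further requirement. Arrange the data in a square grid, and cluster them once by rows and once by columns. Knowing a point's row says nothing about its column, so it is natural to ask that these two clusterings be as far apart as any two can be. For a permutation invariant metric aligned with the lattice, on a grid whose side is a multiple of 4, this one equation determines all the other distances. They agree with VI up to scale and an error $O(1/n)$. If the equation fails by $\varepsilon$, the error is $O(\varepsilon+1/n)$. No additivity over clusters is assumed, and no second data set is involved.

Our hypotheses are not a subset of Meilă's. We assume the triangle inequality and invariance, which she obtains as consequences, and we use vertical collinearity along all chains. In return, convex additivity becomes a conclusion and the characterization becomes quantitative.

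Section 2 reviews earlier characterizations, and section 3 introduces aligned metrics. Section 4 contains the main result, on a single data set. Section 5 treats criteria defined on all data sets, under exact and under approximate axioms. Section 6 concludes, and the proofs are given in the appendix.

## 2 Related work

Let $X,Y$ be clusterings of a set $D$ of $n$ points. We say that $Y$ *refines* $X$ if each cluster of $Y$ lies in a cluster of $X$. The *meet* $XY$ consists of the nonempty intersections of clusters of $X$ with clusters of $Y$. We write $\hat1$ for the clustering with one cluster and $\hat0$ for the clustering into singletons. Logarithms are natural. If $X$ has cluster sizes $n_k$, then

$$H(X)=-\sum_k\frac{n_k}{n}\log\frac{n_k}{n},\qquad VI(X,Y)=2H(XY)-H(X)-H(Y).\tag{1}$$

### *2.1 Characterizations by convex additivity*

Meilă [11, Property 10] proved that VI is the only criterion satisfying the following axioms on all data sets.

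* **A1** $d(\hat1,X)+d(X,\hat0)=d(\hat1,\hat0)$.
* **A2** $d(X,Y)=d(X,XY)+d(Y,XY)$.
* **A3** If $Y$ refines $X$ and induces $Y_k$ on the $k$-th cluster of $X$, then $d(X,Y)=\sum_k\frac{n_k}{n}d(\hat1,Y_k)$.
* **A4** $d(\hat1,U_K)=\log K$ whenever $U_K$ has $K$ clusters of equal size.

She also showed that if $\log K$ in A4 is replaced by any non-decreasing function of $K$, only multiples of VI arise. Hence no nonzero bounded criterion satisfies these axioms.

Axiom A3 is a form of the grouping rule for entropy. Rules of this kind also underlie the characterizations of Faddeev [6], of Simovici and Jaroszewicz [17], and of Baez, Fritz and Leinster [2].

Wade and Ghahramani [18, section 3] compared VI with Binder's loss, a multiple of the Mirkin metric. Both are metrics aligned with the lattice. They observed that a clustering with $\sqrt n$ equal clusters is equidistant from $\hat0$ and $\hat1$ under VI, but not under Binder's loss. Our main result is a converse to this observation.

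### *2.2 Characterizations by additivity on products*

Aczél, Forte and Ng [1] proved that a symmetric, expansible, additive and subadditive function of finite distributions is a non-negative combination of the Shannon and Hartley entropies. Related theorems are due to Müller and Pastena [13] and to Li [8]. Paszkiewicz and Sobieszek [14] studied additive functions of partitions of a probability space.

These results assume additivity for all independent pairs, and concern distributions with real probabilities. In our main result, all probabilities have the same denominator $n$, and additivity is assumed, approximately, for one pair. We know of no earlier characterization under such a hypothesis.

## 3 Aligned metrics

We use vertical collinearity in the following form.

* **A1.C** If $Z$ refines $Y$ and $Y$ refines $X$, then $d(X,Z)=d(X,Y)+d(Y,Z)$.

This is how alignment is described in the discussion of A1 in [11], and how it is stated in [18, Property 3.2]. It contains A1, and it follows from A1 and A3, which give $d(X,Y)=d(X,\hat0)-d(Y,\hat0)$ whenever $Y$ refines $X$.

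An *aligned metric* is a metric satisfying A1.C and A2. We allow distinct clusterings to be at distance zero. The next description is standard in the theory of metrics on ordered sets [12,16].

**Property 1** *The aligned metrics on the clusterings of $D$ are exactly the functions*

$$d(X,Y)=2F(XY)-F(X)-F(Y),\tag{2}$$

*where $F(\hat1)=0$ and*

$$F(XY)+F(Z)\le F(X)+F(Y)\quad\text{whenever $X$ and $Y$ refine $Z$.}\tag{3}$$

*Here $F(X)=d(\hat1,X)$, and $F$ does not decrease under refinement.*

Adding the triangle inequalities through $\hat1$ and through $\hat0$ shows that $d(\hat1,\hat0)$ is the diameter.

We use two notions of invariance. A criterion on one data set is *permutation invariant* if it is unchanged when the same permutation of the points is applied to both clusterings. A criterion defined on all data sets is *$n$-invariant* if it depends only on the contingency table divided by $n$, up to the order of its rows and columns.

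Aligned metrics with these invariances are plentiful. Besides VI and the invariant Mirkin metric, (2) gives one for $F=\phi(H)$ whenever $\phi$ is concave and non-decreasing with $\phi(0)=0$.

## 4 Aligned metrics on a single data set

### *4.1 One distance determines the others*

Let $n\ge16$, and let $K$ be the largest multiple of 4 with $K^2\le n$. Arrange $K^2$ of the points in a square grid. Let $R$ be the clustering by rows and $S$ the clustering by columns. Any remaining points are singletons in both. For a permutation invariant aligned metric, (2) gives

$$\varepsilon:=d(\hat1,\hat0)-d(R,S)=2F(R)-F(\hat0)=d(\hat1,R)-d(R,\hat0)\ \ge 0.\tag{4}$$

Thus $R$ and $S$ realize the diameter exactly when $R$ is halfway between $\hat1$ and $\hat0$.

**Property 2 Rigidity.** *There is an absolute constant $\kappa$ with the following property. Let $d$ be a permutation invariant aligned metric on the clusterings of one set of $n\ge16$ points, scaled so that $d(\hat1,\hat0)=\log n$. Then, for all clusterings $X,Y$,*

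$$|d(X,Y)-VI(X,Y)|\le\kappa\left(\varepsilon+\frac1n\right).\tag{5}$$

The bound does not depend on the number or the sizes of the clusters.

When $n=K^2$, VI itself has $\varepsilon=0$, and any other metric with $\varepsilon=0$ is within $\kappa/n$ of it. This is a constant multiple of $(2\log2)/n$, the smallest positive value that VI takes. For other $n$, VI has $\varepsilon=O(n^{-1/2}\log n)$. Agreement with VI on the pair $R,S$ then forces agreement everywhere to that order.

The proof first shows that the two halves of the data interact by at most $6\varepsilon$. It then measures the cost of a cluster in the presence of a fixed reference cluster of size $n/2$. These costs add up with total error $O(\varepsilon)$, however many clusters there are. Finally, tilings of the grid show that the cost per point is nearly a logarithm.

### *4.2 The error term*

Let $n=K^2$. The two sides of the difference in (5) differ by exactly $\varepsilon$ at the pair $R,S$. Every $\varepsilon\in[0,\log n]$ occurs, as one sees by mixing $H$ with the function equal to $\log n$ on all $X\ne\hat1$. So the first term in (5) is optimal up to the constant. The second term cannot be removed either.

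**Property 3** *For every $n=K^2$ with $K$ a multiple of 4, there is a permutation invariant aligned metric with $d(\hat1,\hat0)=\log n$ and $\varepsilon=0$ such that $d(\hat1,X)=VI(\hat1,X)+n^{-4}$ for some $X$.*

## 5 The axioms of VI without convex additivity

### *5.1 Exact axioms*

For criteria defined on all data sets the error term disappears. Consider the following replacement for A3 and A4, in which no logarithm appears.

* **A4.G** For every $K\ge1$, the rows $R$ and the columns $S$ of a $K\times K$ grid satisfy $d(R,S)=d(\hat1,\hat0)$.

**Property 4** *For an $n$-invariant aligned metric $d$, the following are equivalent:*

1. *$d=c\cdot VI$ for some $c\ge0$;*
2. *$d$ satisfies A3;*
3. *$d$ satisfies A4.G.*

*In particular, VI is the only $n$-invariant aligned metric that satisfies A4.*

The last statement rests on five hypotheses, and all of them are needed.

**Property 5** *If any one of the triangle inequality, $n$-invariance, A1.C, A2 and A4 is omitted, then some symmetric criterion other than VI satisfies the remaining four.*

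### *5.2 Approximate axioms*

We say that an equation or inequality holds *up to $\delta$* if each of its instances is violated by at most $\delta$.

**Property 6 Stability.** *Let $d$ be a symmetric, real valued, $n$-invariant criterion. Suppose that the triangle inequality, A1.C, A2 and A4.G hold up to $\delta$. Then there is $c\ge0$ such that*

$$|d(X,Y)-c\cdot VI(X,Y)|\le33\,\delta$$

*for all clusterings of all data sets.*

VI is unbounded, so a bounded $d$ forces $c=0$. This gives an impossibility result that does not involve convex additivity and that survives small violations of the axioms.

**Property 7 Impossibility.** *Let $d$ be a symmetric $n$-invariant criterion with $\sup|d|=1$, the supremum being over all data sets. If $\delta<1/33$, then the triangle inequality, A1.C, A2 and A4.G cannot all hold up to $\delta$.*

## 6 Concluding remarks

Among $n$-invariant aligned metrics, the multiples of VI are exactly those that place the rows and columns of every square grid as far apart as possible. On a single grid with side divisible by 4, the shortfall at that one pair measures the largest deviation from VI, up to a constant factor and an error $O(1/n)$.

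Three questions remain open. The best error term at $\varepsilon=0$ lies between $n^{-4}$ and $O(n^{-1})$, and we have not determined it. We do not know whether A1.C can be weakened to A1 in our results. Finally, Property 2 needs exact alignment and Property 6 needs all data sets, and a common extension would be of interest.

## Proofs

**Proof of Property 1** By A1.C, $d(X,Y)=F(Y)-F(X)$ when $Y$ refines $X$. Then A2 gives (2), and $d(X,Y)\le d(X,Z)+d(Z,Y)$ becomes (3).

Conversely, (3) with $Y=X$ shows that $F$ does not decrease under refinement. So (2) is non-negative, and it clearly satisfies A1.C and A2. For arbitrary $Z$ we have $F(XY)\le F(XYZ)\le F(XZ)+F(YZ)-F(Z)$, which is the triangle inequality. ∎

**Proof of Property 2** All constants in $O(\cdot)$ are absolute. By (1) and (2), it suffices to prove $|F-H|=O(\varepsilon+1/n)$. Both functions take values in $[0,\log n]$, so we may assume that $n$ exceeds any given absolute constant. In Steps 1–4 we assume $n=K^2$ and put $m=n/2$.

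Define

$$I_F(X;Y|Z)=F(XZ)+F(YZ)-F(XYZ)-F(Z),$$

which is non-negative by (3). The same expression with $H$ in place of $F$ is the conditional mutual information $I_H$. If $XZ$ refines $X'$, then

$$I_F(X;Y|Z)=I_F(X';Y|Z)+I_F(X;Y|X'Z),\tag{6}$$

so each term on the right is at most the left side. Note that $I_F(R;S|\hat1)=\varepsilon$.

Put $G=\log n-F$. Then $G(\hat0)=0$, and (3) reads

$$G(X)+G(Y)\le G(XY)+G(Z)\quad\text{whenever $X$ and $Y$ refine $Z$.}\tag{7}$$

By invariance, $G$ depends only on the cluster sizes. A list $\lambda$ of sizes with sum $|\lambda|\le n$ stands for a clustering with clusters of these sizes and all other points singletons. Suppose that $\mu$ refines $\mu'$ and $|\lambda|+|\mu'|\le n$. Then (7) with $X=(\lambda,\mu)$, $Y=(\mu')$ and $Z=(\lambda,\mu')$ gives

$$G(\lambda,\mu)-G(\mu)\le G(\lambda,\mu')-G(\mu').\tag{8}$$

In particular, $G(\lambda)+G(\mu')\le G(\lambda,\mu')$.

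*Step 1: the two halves interact weakly.* A *tiling* is a clustering obtained in three stages. Separate the left and right halves of the grid, cut each half along some horizontal lines, and then cut each half along some vertical lines. The two halves may be cut differently.

Each stage replaces a clustering $Z$ by a refinement $Z'$ that is itself refined by $ZR$ or by $ZS$. By (6), $I_F(R;S|Z')\le I_F(R;S|Z)$. This is the argument by which public discussion cannot increase conditional mutual information [9]. Using (6) twice more, we get

$$I_F(X;Y|Z)\le I_F(R;S|Z)\le\varepsilon\tag{9}$$

whenever $Z$ is a tiling, $ZR$ refines $X$, and $ZS$ refines $Y$.

Let $P(a,b)$ be the value of $F$ when the left half is divided into clusters of size $a$ and the right half into clusters of size $b$. Consider the following refinements.

| Half | Sizes | Initial tiles | Cut into |
|---|---|---|---|
| left | $m\to K$ | the whole half | pairs of rows |
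| left | $K\to1$ | $K\times1$ | rows |
| right | $m\to K$ | the whole half | columns |
| right | $K\to2$ | $2\times K/2$ | columns |
| right | $2\to1$ | $1\times2$ | columns |

These tiles exist because 4 divides $K$. Choose a left move $a\to a'$ and a right move $b\to b'$. Let $Z$ be the tiling by their initial tiles, and let $X$ and $Y$ result from the left and the right move respectively. Then (9) gives

$$P(a',b)+P(a,b')-P(a,b)-P(a',b')\le\varepsilon.$$

The six inequalities telescope to $P(1,m)+P(m,1)-P(m,m)-P(1,1)\le6\varepsilon$. In terms of $G$,

$$G(m,m)-2G(m)\le6\varepsilon.\tag{10}$$

*Step 2: an additive representation.* For $1\le a\le m$ define

$$g(a)=G(a,m)-G(m).$$

Then $g\ge0$ and $g(1)=0$. For $\lambda=(a_1,\dots,a_r)$ put $\Gamma(\lambda)=\sum_ig(a_i)$. We claim that if $|\lambda|\le m$, then

$$G(\lambda)\le\Gamma(\lambda)\le G(\lambda,m)-G(m)\le G(\lambda)+6\varepsilon.\tag{11}$$

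Let $\lambda_i=(a_1,\dots,a_i)$. The list $\lambda_{i-1}$ refines $(m)$, which refines $(\lambda_{i-1},m)$. So (8) gives

$$G(\lambda_i)-G(\lambda_{i-1})\le g(a_i)\le G(\lambda_i,m)-G(\lambda_{i-1},m).$$

Summing over $i$ proves the first two inequalities in (11). For the third, (8) and (10) give $G(\lambda,m)-G(\lambda)\le G(m,m)-G(m)\le G(m)+6\varepsilon$.

Call a clustering *bisected* if it has the form $(\lambda,\mu)$ with $|\lambda|,|\mu|\le m$. For such a clustering, (8) and (11) give

$$G(\lambda)+G(\mu)\le G(\lambda,\mu)\le G(\mu)+G(\lambda,m)-G(m)\le G(\lambda)+G(\mu)+6\varepsilon.$$

By (11), $\Gamma(\lambda,\mu)$ lies between $G(\lambda)+G(\mu)$ and $G(\lambda)+G(\mu)+12\varepsilon$. Therefore

$$|G(X)-\Gamma(X)|\le12\varepsilon\quad\text{for every bisected }X.\tag{12}$$

*Step 3: the cost per point is nearly a logarithm.* Put $\ell(a)=n\,g(a)/a$.

First, $g$ is convex. Take $Z=(a+1,m)$ with $2\le a<m$, and obtain $X$ and $Y$ by splitting two different points off the first cluster. Then (7) gives $2g(a)\le g(a-1)+g(a+1)$.

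Next, let $ab\le m$ and $Z=(ab,m)$. Arrange the first cluster as an $a\times b$ array, and let $X$ and $Y$ cut it into rows and into columns. Then (7) and the middle inequality of (11) give $a\,g(b)+b\,g(a)\le g(ab)$. Equivalently,

$$\ell(ab)-\ell(a)-\ell(b)\ge0.$$

Now let $a\le K$ and $b\le K/2$. Cut each half of the grid into as many strips of $a$ rows as possible, plus a remainder. Do the same with strips of $b$ columns. In the resulting tiling $Z$, the $a\times b$ tiles cover at least a quarter of the points.

The clusterings $Z$, $ZR$ and $ZS$ are bisected, and $I_F(R;S|Z)=G(Z)-G(ZR)-G(ZS)$. So (9) and (12) give

$$\sum_{\text{tiles }a'\times b'}\frac{a'b'}{n}\big[\ell(a'b')-\ell(a')-\ell(b')\big]=\Gamma(Z)-\Gamma(ZR)-\Gamma(ZS)\le37\varepsilon.$$

Every term is non-negative. Keeping only the $a\times b$ tiles, we obtain

$$0\le\ell(ab)-\ell(a)-\ell(b)\le148\,\varepsilon\qquad(a\le K,\ b\le K/2).\tag{13}$$

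By Lemma 8 below, there is $\gamma\ge0$ such that $\ell(a)=\gamma\log a+O(\tau)$ for all $a\le m$, where $\tau=\varepsilon+\gamma/n$. Define

$$E(X)=G(X)-\gamma\sum_k\frac{n_k}{n}\log n_k=G(X)-\gamma\big(\log n-H(X)\big).$$

By (12), $E(X)=O(\tau)$ for every bisected $X$.

*Step 4: arbitrary clusterings.* If $X$ and $Y$ refine $Z$, then (7) becomes

$$E(X)+E(Y)\le E(XY)+E(Z)+\gamma I_H(X;Y|Z).\tag{14}$$

We also need a rounding estimate. Divide $a$ points as evenly as possible into $r$ parts, some perhaps empty, with proportions $p_i$. Relative entropy is at most the $\chi^2$ divergence, so

$$\log r-H(p)\le r\sum_i(p_i-1/r)^2\le r^2/a^2.\tag{15}$$

*Lower bound on $E$.* First let $Z=(a)$. If $a\le m$, then $Z$ is bisected. If $a>m$, divide the cluster as evenly as possible into the four cells of a $2\times2$ table, in such a way that all row and column sums are at most $\lceil a/2\rceil\le m$. Let $X$ and $Y$ cut the cluster by the rows and by the columns of this table. Then $X$, $Y$ and $XY$ are bisected, and $I_H(X;Y|Z)\le16/n$ by (15). So (14) gives $E(a)\ge-O(\tau)$.

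Now let $X$ be any clustering that is not bisected. Number the points so that its clusters are intervals. One cluster $C$, of size $a$, contains both $m$ and $m+1$. Thus $X=(\lambda,a,\mu)$ with $|\lambda|,|\mu|<m$. By (8), $G(X)\ge G(a)+G(\lambda,\mu)$. Hence

$$E(X)\ge E(a)+E(\lambda,\mu)\ge-O(\tau).$$

*Upper bound on $E$.* The clustering $R$ is bisected, and $G(R)=(\log n-\varepsilon)/2$ by (4). Therefore

$$E(\hat1)=(1-\gamma)\log n=2E(R)+\varepsilon=O(\tau).$$

Next let $Z$ have two clusters. Their sizes have the same parity, so some clustering $W$ into two halves divides both of them as evenly as possible. By (15), $I_H(Z;W|\hat1)\le8/n$. Both $W$ and $ZW$ are bisected, so (14) gives

$$E(Z)\le E(ZW)+E(\hat1)-E(W)+8\gamma/n\le O(\tau).$$

Finally, let $X\ne\hat1$ be a clustering that is not bisected, with $C$ as above. Put $Z=\{C,D\setminus C\}$, and obtain $Y$ from $Z$ by cutting $C$ between $m$ and $m+1$. Then $XY$ is bisected. Also $I_H(X;Y|Z)=0$, since each cluster of $Z$ is left intact by $X$ or by $Y$. By (14), the bound for two clusters, and the lower bound applied to $Y$,

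$$E(X)\le E(XY)+E(Z)-E(Y)\le O(\tau).$$

We have shown that $E=O(\tau)$ everywhere. Hence $F=\gamma H+E(\hat1)-E=\gamma H+O(\tau)$.

It remains to remove $\gamma$. We know that $|1-\gamma|\log n=O(\varepsilon+\gamma/n)$ and $\varepsilon\le\log n$. For large $n$ this forces $\gamma=O(1)$, so $\tau=O(\varepsilon+1/n)$. Since $H\le\log n$, we conclude that $F=H+O(\varepsilon+1/n)$.

*Step 5: general $n$.* Let $t=n-K^2$, and note that $K^2\ge n/4$. Let $T$ have the grid as one cluster and the other $t$ points as singletons. Put $\sigma=F(T)$.

For a clustering $X'$ of the grid, let $F'(X')$ be the value of $F$ on $X'$ together with the $t$ singletons, minus $\sigma$. Then $F'$ is permutation invariant, vanishes at $\hat1$, and satisfies (3). Its value at $\hat0$ is $\Delta=\log n-\sigma$. Its quantity (4) equals $\varepsilon-\sigma$, so $\sigma\le\varepsilon$. After rescaling, Steps 1–4 give

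$$F'(X')=\frac{\Delta}{\log K^2}H(X')+O(\varepsilon+1/n).\tag{16}$$

If $\Delta=0$, then $F'=0$ and (16) is trivial.

Let $\sigma_j$ be the value of $F$ when $j$ points are split off $\hat1$ as singletons. Splitting off two different points and using (3) shows that $\sigma_j$ is concave in $j$. Since $\sigma_0=0$ and $\sigma_n=\log n$, we get $\sigma\ge(t/n)\log n$. Hence

$$H(T)\le\frac tn(\log n+1)\le2\sigma\le2\varepsilon.$$

Let $X$ be a clustering of $D$, and let $X'$ be its restriction to the grid. We have $0\le F(XT)-F(X)\le\sigma$ and $F(XT)=F'(X')+\sigma$. Thus $F(X)=F'(X')+O(\varepsilon)$.

In the same way, $H(XT)=H(T)+(K^2/n)H(X')$ gives $H(X)=(K^2/n)H(X')+O(\varepsilon)$. Finally,

$$\left|\frac{\Delta}{\log K^2}-\frac{K^2}{n}\right|H(X')\le\left|\Delta-\frac{K^2}{n}\log K^2\right|=|H(T)-\sigma|=O(\varepsilon).$$

Together with (16), these estimates give $F(X)=H(X)+O(\varepsilon+1/n)$. ∎

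The following lemma is a finite, approximate relative of Erdős's theorem [5] that a monotone additive arithmetic function is a multiple of the logarithm.

**Lemma 8** *Let $K\ge64$ be even and $m=K^2/2$. Let $\ell:\{1,\dots,m\}\to[0,\infty)$ be such that $\ell(1)=0$, the sequence $a\,\ell(a)$ is convex, and*

$$|\ell(ab)-\ell(a)-\ell(b)|\le\theta\qquad(a\le K,\ b\le K/2).$$

*Then there is $\gamma\ge0$ such that $\ell(a)=\gamma\log a+O(\theta+\gamma/K^2)$ for all $a\le m$.*

**Proof** Let $Q$ be the power of 2 in $(K/4,K/2]$. Put

$$\gamma=\frac{\ell(Q)}{\log Q},\qquad e(a)=\ell(a)-\gamma\log a,\qquad\rho=\theta+\frac{\gamma}{K^2}.$$

Then $e(1)=e(Q)=0$, and $e$ satisfies the same approximate additivity as $\ell$.

*Powers of two.* Let $B_2$ be the maximum of $|e(y)|$ over powers of two $y\le Q$. For such a $y$, either $y^2\le Q$, or $y^2=Qy'$ with $y'\le Q$ a power of two. In both cases $2|e(y)|\le B_2+2\theta$. Hence $B_2\le2\theta$.

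*Interpolation.* Let $u\le x\le v\le m$ be positive integers with $x=(1-s)u+sv$ and $0\le s\le1$. Apply the convexity of $a\,\ell(a)$, use the bound $1/u$ on the second derivative of $a\log a$ over $[u,v]$, and divide by $x$. This gives

$$e(x)\le(1-w)e(u)+w\,e(v)+\frac{\gamma(v-u)^2}{8u^2},\qquad w=\frac{sv}{x}\in[s,1].\tag{17}$$

Suppose that $z\ge K/8$ and $y(z+1)\le m$, and that $|e|\le A$ at the three points $y(z-3)$, $yz$ and $y(z+1)$. We claim that

$$|e(x)|\le\tfrac53A+O(\gamma/K^2)\qquad\text{for }yz\le x\le y(z+1).\tag{18}$$

The upper bound on $e(x)$ is (17) for the triple $yz\le x\le y(z+1)$. For the lower bound, apply (17) to the triple $y(z-3)\le yz\le x$, for which $w\ge3/4$. This gives $-A\le(1-w)A+w\,e(x)+O(\gamma/K^2)$, and $(2-w)/w\le5/3$.

*Small arguments.* Let $B=\max_{a\le Q}|e(a)|$. For $Q<x\le Q^2$, choose a power of two $y\le Q$ with $Q/2<x/y\le Q$, and put $z=\lceil x/y\rceil-1$. Then $Q/2\le z<Q$, and (18) applies with $A=B+3\theta$. Thus

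$$|e(x)|\le\tfrac53B+O(\rho)\qquad\text{for all }x\le Q^2.$$

Taking $x=a^2$ with $a\le Q$ gives $2B\le\frac53B+O(\rho)$, so $B=O(\rho)$. Since $Q^2\ge K$, we have $e=O(\rho)$ on $\{1,\dots,K\}$.

*Large arguments.* For $K<x\le m$, put $y=\lceil x/K\rceil\le K/2$ and $z=\lceil x/y\rceil-1$. Then $K/2\le z<K$. By approximate additivity, (18) applies with $A=O(\rho)$. ∎

**Proof of Property 3** By Bertrand's postulate there is a prime $p$ with $n/2<p<n$. Let $\varphi(X)=1$ if $X$ has a cluster of size $p$, and $\varphi(X)=0$ otherwise. Put $F=H+n^{-4}\varphi$. Since $\varphi$ vanishes at $\hat1$, $\hat0$ and $R$, it remains only to check (3). Let $X$ and $Y$ refine $Z$.

Suppose that $I_H(X;Y|Z)=0$. For each point, the product of the sizes of its clusters in $XY$ and $Z$ then equals the product of the sizes of its clusters in $X$ and $Y$. Take the exponent of $p$ on both sides and sum over the points. This gives $p\varphi(XY)+p\varphi(Z)=p\varphi(X)+p\varphi(Y)$, so (3) holds with equality.

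Otherwise, on some cluster of $Z$, of size $a$, the joint distribution of $X$ and $Y$ differs from the product of its marginals. All these probabilities are multiples of $a^{-2}$, so the $\ell_1$ distance is at least $2a^{-2}$. Pinsker's inequality [4] gives $I_H(X;Y|Z)\ge(a/n)\,2a^{-4}\ge2n^{-4}$. The perturbation changes this quantity by at most $2n^{-4}$, so (3) holds again. ∎

**Proof of Property 4** Statement 1 implies statement 2 by [11]. Under A3, the distance $d(R,\hat0)$ on the $K\times K$ grid equals $d(\hat1,\hat0)$ on $K$ points. By $n$-invariance, this equals $d(\hat1,R)$. So A4.G follows from the identity in (4), which holds on every square grid. Statement 3 implies statement 1 by Property 6, proved below, with $\delta=0$.

Finally, A4 gives $2F(R)=\log K^2=F(\hat0)$, which is A4.G, and it fixes $c=1$. ∎

**Proof of Property 5** We give one example for each omitted hypothesis.

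* *Triangle inequality.* Use (2) with $F(X)$ equal to the logarithm of the number of clusters.
* *$n$-invariance.* Use VI for $n\ne3$. For $n=3$, use the Mirkin metric scaled to diameter $\log3$.
* *A1.C.* Let $\chi(X)=1$ if $X$ has exactly two clusters and their sizes differ, and $\chi(X)=0$ otherwise. For $X\ne Y$, put $d(X,Y)=VI(X,Y)+\chi(X)+\chi(Y)$. Axiom A2 is trivial for comparable clusterings. For incomparable ones it holds because $XY$ has at least three clusters.
* *A2.* Use $\max\{H(XY)-H(X),\,H(XY)-H(Y)\}$. This is a metric, since conditional entropy satisfies the triangle inequality.
* *A4.* Use the invariant Mirkin metric, which is (2) with $F(X)=1-\sum_k(n_k/n)^2$. ∎

**Proof of Property 6** Put $F(X)=d(\hat1,X)$, which depends only on the proportions of the clusters, and put $h(K)=F(U_K)$. By A1.C, $d(X,Y)$ is within $\delta$ of $F(Y)-F(X)$ when $Y$ refines $X$. With A2, this gives

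$$|d(X,Y)-2F(XY)+F(X)+F(Y)|\le3\delta.\tag{19}$$

The triangle inequalities through $\hat1$ and through a clustering $Z$ refined by $X$ and $Y$ now give

$$F(XY)\le F(X)+F(Y)+2\delta,\tag{20}$$

$$F(XY)+F(Z)\le F(X)+F(Y)+3\delta.\tag{21}$$

Taking $Y=X$ in (21) shows that refinement decreases $F$ by at most $3\delta$. Also, (19) and A4.G give

$$|h(K^2)-2h(K)|\le4\delta.\tag{22}$$

*The scale.* Let $W$ have two clusters. After doubling every point, the smaller cluster is the intersection of two sets that each contain half of the points. So $F(W)\le2h(2)+5\delta$ by (20).

For $2\le K\le L$, realize $U_K$ and $U_L$ as partitions of $KL$ ordered points into intervals. Let $W$ record the parity of the index of the interval of $U_K$. Each interval of $U_L$ meets at most two consecutive intervals of $U_K$, so $U_LW$ refines $U_K$. Therefore

$$h(K)\le h(L)+2h(2)+10\delta\qquad(2\le K\le L).$$

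By (20), $h(L^q)\le q(h(L)+2\delta)$. Taking $q=\lceil\log K/\log L\rceil$ and letting $K\to\infty$, we get

$$\limsup_{K\to\infty}\frac{h(K)}{\log K}\le\frac{h(L)+2\delta}{\log L}\qquad\text{for every }L\ge2.$$

Since also $h\ge h(1)-3\delta$, the limit $c=\lim h(K)/\log K$ exists, is finite, and is non-negative. Following Hyers [7], we sum (22) along $K,K^2,K^4,\dots$ to get $|2^{-j}h(K^{2^j})-h(K)|\le4\delta$. Letting $j\to\infty$ yields

$$|h(K)-c\log K|\le4\delta\qquad(K\ge1).\tag{23}$$

*Lower bound on $F$.* We use type classes, as in Chan and Yeung [3]. Let $X$ have $n$ points and cluster sizes $n_k$, and let $q$ be a multiple of $n$. Take as data set the set $\Omega$ of words of length $q$ in which each letter $k$ occurs $qn_k/n$ times.

Clustering $\Omega$ by the $i$-th letter gives a clustering with the proportions of $X$. The meet of these $q$ clusterings is $\hat0$. By (20) and (23),

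$$c\log|\Omega|-4\delta\le q\,(F(X)+2\delta).$$

By Stirling's formula, $q^{-1}\log|\Omega|\to H(X)$. Hence, for every $X$,

$$F(X)\ge cH(X)-2\delta.\tag{24}$$

*Upper bound on $F$.* We use a conditionally independent copy, as in Zhang and Yeung [19]. Let $L$ be a common multiple of the $n_k$. Form a data set with $L/n_k$ copies of each ordered pair $(u,v)$ of points of the $k$-th cluster of $X$. Let $U$, $V$ and $Z$ cluster it by $u$, by $v$ and by $k$ respectively.

Then $U$ and $V$ each have $n$ equal clusters, and both refine $Z$. The clustering $Z$ has the proportions of $X$, and $H(UV)=2\log n-H(X)$. By (21), (23), and (24) applied to $UV$,

$$F(X)\le2h(n)-F(UV)+3\delta\le cH(X)+13\delta.$$

Thus $F-cH$ takes values in $[-2\delta,13\delta]$. Substituting in (19) gives $|d-c\cdot VI|\le30\delta+3\delta$. ∎

**Proof of Property 7** Suppose that all four conditions hold up to $\delta$, and apply Property 6. Since $VI(\hat1,\hat0)=\log n$ is unbounded and $d$ is bounded, $c=0$. Hence $1=\sup|d|\le33\delta$. ∎

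## References

[1] J. Aczél, B. Forte, and C. T. Ng. Why the Shannon and Hartley entropies are 'natural'. *Advances in Applied Probability*, 6:131–146, 1974.

[2] J. C. Baez, T. Fritz, and T. Leinster. A characterization of entropy in terms of information loss. *Entropy*, 13:1945–1957, 2011.

[3] T. H. Chan and R. W. Yeung. On a relation between information inequalities and group theory. *IEEE Transactions on Information Theory*, 48:1992–1995, 2002.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[5] P. Erdős. On the distribution function of additive functions. *Annals of Mathematics*, 47:1–20, 1946.

[6] D. K. Faddeev. On the concept of entropy of a finite probabilistic scheme. *Uspekhi Matematicheskikh Nauk*, 11(1):227–231, 1956.

[7] D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27:222–224, 1941.

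[8] C. T. Li. A characterization of entropy as a universal monoidal natural transformation. arXiv:2308.05742, 2023.

[9] U. M. Maurer. Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory*, 39:733–742, 1993.

[10] M. Meilă. Comparing clusterings – an axiomatic view. In *Proceedings of the International Conference on Machine Learning*, 2005.

[11] M. Meilă. Comparing clusterings – an information based distance. *Journal of Multivariate Analysis*, 98:873–895, 2007.

[12] B. Monjardet. Metrics on partially ordered sets – a survey. *Discrete Mathematics*, 35:173–184, 1981.

[13] M. P. Müller and M. Pastena. A generalization of majorization that characterizes Shannon entropy. arXiv:1507.06900, 2015.

[14] A. Paszkiewicz and T. Sobieszek. Additive entropies of partitions. arXiv:1202.4591, 2012.

[15] G. Rossi. Partition distances. arXiv:1106.4579, 2011.

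[16] G. Rossi. Weighted paths between partitions. arXiv:1509.01852, 2015.

[17] D. A. Simovici and S. Jaroszewicz. An axiomatization of partition entropy. *IEEE Transactions on Information Theory*, 48:2138–2142, 2002.

[18] S. Wade and Z. Ghahramani. Bayesian cluster analysis: point estimation and credible balls. *Bayesian Analysis*, 13:559–626, 2018. arXiv:1505.03339.

[19] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44:1440–1452, 1998.
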